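\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\mathsf{sign}}
\DeclareMathOperator{\VCdim}{\mathtt{VCdim}}
\DeclareMathOperator{\List}{\mathtt{LR}}

\title{Instability in learning via integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A learning algorithm is globally stable if, on every input distribution, it returns one particular predictor with noticeable probability. Chase, Moran and Yehudayoff ('23) proved that this probability cannot be boosted: for a class of VC dimension $d$ it is at most $1/d$, and this is sharp. Their proof and the later ones rest on a theorem from topology, such as Poincar\'e--Miranda, Borsuk--Ulam or Lebesgue's covering theorem.

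We give a short proof that uses only calculus. Averaging the popular outputs of the learner gives an explicit map from a cube to itself. If the learner is too stable, the Jacobian determinant of this map vanishes everywhere. If the learner is accurate, integration by parts shows that the determinant has average one. We also prove the matching upper bound, the equivalence with list replicability, and the known extension to weak learners. All proofs are self-contained.
\end{abstract}

\maketitle

\section{Introduction}

Two researchers who run the same learning algorithm on independent data would like to obtain the same predictor. Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS} studied this goal when the two runs share their random bits, and showed that the probability of agreement can be pushed towards one. Without shared bits, the relevant notion is the \emph{global stability} of Bun, Livni and Moran~\cite{BLM}. The main theorem of Chase, Moran and Yehudayoff~\cite{CMY} is that global stability admits no such boosting. On a class that shatters $d$ points, no learner can promise a single accurate output with probability above $1/d$.

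The proof in~\cite{CMY} finds a hard distribution with the Poincar\'e--Miranda theorem. Independently, Dixon, Pavan, Vander Woude and Vinodchandran~\cite{DPVV} obtained related bounds from the Sperner/KKM lemma. Subsequent arguments use the Borsuk--Ulam theorem~\cite{CCMY,BHHLTsphere}, Lebesgue's covering theorem~\cite{BHHLTdim}, or topological degree~\cite{Zhang}. In each case the decisive step is imported.

\begin{tcolorbox}
\begin{center}
How much does one need to know in order to prove instability?
\end{center}
\end{tcolorbox}

We show that the fundamental theorem of calculus is enough. There are two reasons for the saving. First, the theorems above are made for arbitrary continuous maps and covers, whereas the output probabilities of a learner are \emph{polynomials} in the input distribution. There is nothing to triangulate or approximate. Second, once the maps are differentiable, we do not need a fixed point or a solution to any equation. It suffices that a certain determinant is not identically zero, and we see this by computing its integral.

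The proof of the impossibility result is Section~\ref{sec:instab}, which needs nothing but the definitions. The sections after it treat the complementary statements.

\section{Main definitions}

We work in the setting of~\cite{CMY}. Let $X$ be countable, write $\{\pm\}$ for $\{-1,+1\}$, and let $\mc{H}\subseteq\{\pm\}^X$. A learning rule $\mc{A}$ is a possibly randomized map from finite samples $S$ of examples in $X\times\{\pm\}$ to predictors in $\{\pm\}^X$. Its output need not lie in $\mc{H}$. The loss of $h$ on a distribution $\mc{D}$ is $L_\mc{D}(h)=\Pr_{(x,y)\sim\mc{D}}[h(x)\neq y]$, and $L_S(h)$ is the fraction of $S$ on which $h$ errs. We call $\mc{D}$ realizable if $\inf_{h\in\mc{H}}L_\mc{D}(h)=0$. A set is shattered if all its labelings extend to members of $\mc{H}$, and $\VCdim(\mc{H})$ is the supremum of the sizes of finite shattered sets.

\subsection{Global stability}

\begin{definition}
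The rule $\mc{A}$ is \emph{$(\eps,\rho)$-globally stable} for $\mc{H}$ if, for some sample size~$n$, every realizable $\mc{D}$ has a predictor $h_\mc{D}$ with
\[
L_\mc{D}(h_\mc{D})<\eps\qquad\text{and}\qquad \Pr_{S\sim\mc{D}^n}[\mc{A}(S)=h_\mc{D}]\geq\rho .
\]
We write $\rho(\mc{H})$ for the supremum of those $\rho\in[0,1]$ for which such a rule exists for every $\eps>0$. The class is \emph{globally stable} if $\rho(\mc{H})>0$.
\end{definition}

\subsection{List replicability}

\begin{definition}
The rule $\mc{A}$ is \emph{$(\eps,L)$-list replicable} for $\mc{H}$ if for each $\delta>0$ there is a sample size $n$ with the following property. Every realizable $\mc{D}$ has a list $\mc{L}_\mc{D}$ of at most $L$ predictors, each of loss at most $\eps$, with
\[
\Pr_{S\sim\mc{D}^n}[\mc{A}(S)\in\mc{L}_\mc{D}]\geq 1-\delta .
\]
We write $\List(\mc{H})$ for the least $L$ for which such a rule exists for every $\eps>0$, and $\List(\mc{H})=\infty$ if there is none.
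\end{definition}

\section{Main results}

The theorems below are known. What is new is the proof of instability.

\subsection{Basic properties}

Here is the impossibility theorem in its sharp form.

\begin{theorem}[{\cite[Theorems 1 and 3, Lemma 4]{CMY}}]\label{thm:main}
Let $d\geq1$. If $\VCdim(\mc{H})\geq d$, then
\[
\rho(\mc{H})\leq\tfrac1d\qquad\text{and}\qquad\List(\mc{H})\geq d .
\]
Both are equalities for $\mc{H}=\{\pm\}^d$. In particular, for each $\rho_0>0$ some finite class satisfies $0<\rho(\mc{H})<\rho_0$.
\end{theorem}

The inequalities are proved in Section~\ref{sec:instab}, and their sharpness in Section~\ref{sec:cube}. The two parameters in fact determine each other. We do not use this, but include a proof in Section~\ref{sec:list}.

\begin{theorem}[{\cite[Theorem 2]{CMY}}]\label{thm:recip}
Every class satisfies $\rho(\mc{H})=1/\List(\mc{H})$, where $1/\infty=0$.
\end{theorem}

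\emph{Can stability be bought by giving up accuracy?} Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{BHHLTsphere}, sharpening a bound from~\cite{CCMY}, showed that the barrier $1/d$ persists for learners that merely beat a random guess. In Section~\ref{sec:weak} we recover this too, without Borsuk--Ulam.

\begin{theorem}[{cf.\ \cite[Theorem A]{BHHLTsphere}}]\label{thm:weak}
If $\VCdim(\mc{H})\geq d\geq 1$ and $\mc{H}$ has a $(\frac12,\rho)$-globally stable learner, then $\rho\leq\frac1d$.
\end{theorem}

\subsection{A geometric picture}

Take $d=3$, and suppose that a learner has stability above $\frac13$. We index distributions by points $t$ of the square $[-1,1]^2$. The sign of $t_j$ is the label of a point $x_j$, and $|t_j|$ controls its mass. The four labelings of $x_1,x_2$ are the corners of the square. Let $f(t)$ be a weighted average of the labelings that are output with probability above $\frac13$.

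There are at most two such labelings at a time. So the image of $f$ lies in the sides and diagonals of the square, and has no area. On the other hand, accuracy lets us choose the weights so that $f$ maps each side into itself. This forces $f$ to sweep out signed area $4$, a contradiction.

\subsection{Comparison to earlier proofs}

The argument of~\cite{CMY} first modifies the learner so that it has small empirical error. It then partitions the predictors according to an instability witness, verifies the hypotheses of Poincar\'e--Miranda by concentration and a perturbation, and passes to a limit. We keep their family of distributions, in a differentiable parametrization, and need none of these steps.

Two later proofs are closest to ours. In~\cite{BHHLTdim} a learner is turned into a cover of a cube, and the required overlap of $d$ sets is exactly the conclusion of Lebesgue's covering theorem. In~\cite{BHHLTsphere} a learner is turned into a cover of a sphere, and a partition of unity turns the cover into a self-map of the sphere. The map is onto by Borsuk--Ulam, while a short list would make its image a null set. The idea of averaging the likely outputs and counting dimensions is thus already in~\cite{BHHLTsphere}. We count dimensions in the derivative instead of the image. This removes the need for surjectivity, and with it the topological theorem.

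Our only tool, Lemma~\ref{lem:jac}, is proved in full below. It is a version for the cube of the classical fact that the integral of a Jacobian is determined by boundary values. This fact drives the analytic proofs of Brouwer's theorem~\cite{DS,Kannai,Kulpa}, and a topologist will recognize it as a degree computation. The algorithms in Sections~\ref{sec:list} and~\ref{sec:cube} are those of~\cite{CMY}, up to small changes, with shorter analyses.

\section{Instability mechanism}\label{sec:instab}

\subsection{An integral}

Write $Df=(\partial_i f_j)_{j,i}$ for the Jacobian matrix of a map~$f$.

\begin{lemma}\label{lem:jac}
Let $Q=[-1,1]^k$, and let $f$ be a $C^2$ map from a neighborhood of $Q$ to~$\R^k$. Suppose that $f_j(t)=t_j$ whenever $t\in Q$ and $|t_j|=1$. Then
\[
\int_Q\det Df=2^k .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$ the integral is $f(1)-f(-1)=2$. For $k\geq2$, summing over the permutations $\pi$ of $[k]$, we have
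\[
\det Df=\sum_\pi\sign(\pi)\,\partial_{\pi(1)}\Big[f_1\prod_{j\geq2}\partial_{\pi(j)}f_j\Big].
\]
Indeed, the terms in which $\partial_{\pi(1)}$ falls on $f_1$ make up the determinant. A term containing $\partial_{\pi(1)}\partial_{\pi(j)}f_j$ cancels against the one with $\pi(1)$ and $\pi(j)$ exchanged.

Integrate the summand of $\pi$ first in the variable $t_i$, where $i=\pi(1)$. We get the integral of the bracket over the face $t_i=1$ minus its integral over the face $t_i=-1$. If $i\neq1$, the bracket contains the factor $\partial_{\pi(i)}f_i$ with $\pi(i)\neq i$. This factor vanishes on both faces, because $f_i$ is constant on each. Only the permutations with $\pi(1)=1$ remain. Since $f_1=\pm1$ on the faces $t_1=\pm1$, they give
\[
\int_Q\det Df=\int_{t_1=1}\det(\partial_if_j)_{i,j\geq2}+\int_{t_1=-1}\det(\partial_if_j)_{i,j\geq2}.
\]
By induction, applied to $(f_2,\dots,f_k)$ on each face, both integrals equal $2^{k-1}$.
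\end{proof}

\subsection{A mechanism}

Let $\phi(s)=\max\{s,0\}^3$. This function is $C^2$, is zero for $s\leq0$, and is positive for $s>0$.

\begin{proposition}\label{prop:instab}
If $\mc{H}$ shatters $d$ points and $\mc{A}$ is $(\frac1d,\rho)$-globally stable for $\mc{H}$, then $\rho\leq\frac1d$.
\end{proposition}

\begin{proof}
Suppose that $\rho>\frac1d$. Then $k:=d-1\geq1$. Let $x_0,x_1,\dots,x_k$ be shattered, and let $n$ be the sample size of $\mc{A}$. For $t\in Q=[-1,1]^k$, define $\mc{D}_t$ by
\[
\mc{D}_t(x_j,b)=\tfrac1d\,\phi(bt_j)\qquad(j\in[k],\ b\in\{\pm\}),
\]
with the remaining mass on $(x_0,+)$. No point gets both labels, so $\mc{D}_t$ is realizable.

The \emph{pattern} of a predictor $h$ is $(h(x_1),\dots,h(x_k))\in\{\pm\}^k$. Let $P_v(t)$ be the probability that $\mc{A}(S)$ has pattern $v$ when $S\sim\mc{D}_t^n$. Conditioning on $S$ shows that $P_v(t)$ is a polynomial in the masses of $\mc{D}_t$, and so it extends to a $C^2$ function on~$\R^k$. Call $v$ \emph{popular} at $t\in Q$ if $P_v(t)>\frac1d$. At most $k$ patterns are popular at any~$t$. Give each pattern the weight
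\[
w_v(t)=\phi\big(P_v(t)-\tfrac1d\big)\prod_{j=1}^k(1+v_jt_j).
\]
On $Q$ the weights are nonnegative, and
\begin{equation}\label{eq:support}
w_v(t)>0\iff v\text{ is popular at $t$, and $v_j=t_j$ whenever $|t_j|=1$.}
\end{equation}
The pattern of $h_{\mc{D}_t}$ has positive weight. It is popular because $\rho>\frac1d$. And if $|t_j|=1$, then the example $(x_j,t_j)$ has mass $\frac1d$, so $h_{\mc{D}_t}$ labels it correctly. We can therefore define, on a neighborhood of $Q$, the $C^2$ functions
\[
\lambda_v=\frac{w_v}{\sum_u w_u}\qquad\text{and}\qquad f=\sum_{v\in\{\pm\}^k}\lambda_v\,v .
\]
By~\eqref{eq:support}, we have $f_j(t)=t_j$ whenever $t\in Q$ and $|t_j|=1$. By Lemma~\ref{lem:jac}, there is an interior point $t$ of $Q$ at which $Df(t)$ has rank $k$.

Let $V=\{v:\lambda_v(t)>0\}$, and fix $u\in V$. For $v\notin V$, the function $\lambda_v$ has a local minimum at $t$, so $\nabla\lambda_v(t)=0$. Differentiating $f=u+\sum_v\lambda_v\,(v-u)$ gives
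\[
Df(t)=\sum_{v\in V\setminus\{u\}}(v-u)\,\nabla\lambda_v(t)^{\top}.
\]
The patterns in $V$ are popular, so this matrix has rank at most $|V|-1\leq k-1$. This is a contradiction.
\end{proof}

The proposition gives $\rho(\mc{H})\leq\frac1d$. The likeliest member of a list of size $L$ is output with probability at least $\frac{1-\delta}{L}$, so an $(\eps,L)$-list replicable rule is $(2\eps,\frac{1-\delta}{L})$-globally stable for every $\delta\in(0,1)$. Hence
\begin{equation}\label{eq:easy}
\rho(\mc{H})\geq1/\List(\mc{H}),
\end{equation}
and $\List(\mc{H})\geq d$ follows. This proves the two inequalities of Theorem~\ref{thm:main}.

\section{List numbers}\label{sec:list}

Theorem~\ref{thm:recip} is a consequence of~\eqref{eq:easy} and the following conversion.

\begin{proposition}\label{prop:list}
Let $L\geq1$ be an integer. If $\mc{H}$ has an $(\eps,\rho)$-globally stable learner $\mc{A}$ with $\rho>\frac1{L+1}$, then it has a $(2\eps,L)$-list replicable learner.
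\end{proposition}

Indeed, if $\rho(\mc{H})=0$, then $\List(\mc{H})=\infty$ by~\eqref{eq:easy}. Otherwise choose $L$ with $\frac1{L+1}<\rho(\mc{H})\leq\frac1L$. The proposition gives $\List(\mc{H})\leq L$, and so
\[
\rho(\mc{H})\geq1/\List(\mc{H})\geq1/L\geq\rho(\mc{H}).
\]

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $n\geq1$ be the sample size of $\mc{A}$, and put $\eta=\frac12\min\{\eps,\rho-\frac1{L+1}\}$.

\begin{tcolorbox}
\begin{center}
A list learner
\end{center}
\textbf{Input:} A sample $S$ made of $T$ blocks of size $n$.
\begin{enumerate}
\item Run $\mc{A}$ independently on each block. Let $\hat P(h)$ be the fraction of runs that return $h$.
\item Output the first returned $h$ with $\hat P(h)>\rho-\eta$ and $L_S(h)<\eps+\eta$. If there is none, output the constant $+$.
\end{enumerate}
\end{tcolorbox}

Fix a realizable $\mc{D}$, and let $P(h)$ be the probability that one run returns $h$. The set $M=\{h:P(h)>\frac1{L+1}\}$ contains $h_\mc{D}$ and has at most $L$ elements. Consider
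\[
Z=\sum_h\big(\hat P(h)-P(h)\big)^2+\sum_{h\in M}\big(L_S(h)-L_\mc{D}(h)\big)^2 .
\]
Two distinct runs agree with probability $q=\sum_hP(h)^2$. So the first sum has expectation $\frac1T+(1-\frac1T)q-2q+q\leq\frac1T$. Each term of the second sum also has expectation at most $\frac1T$. By Markov's inequality, $Z<\eta^2$ with probability at least $1-\delta$ once $T\geq(L+1)/(\delta\eta^2)$.

On this event, $h_\mc{D}$ passes both tests. Moreover, any $h$ that passes them has $P(h)>\rho-2\eta\geq\frac1{L+1}$. Thus $h\in M$, and then $L_\mc{D}(h)<\eps+2\eta\leq2\eps$. The required list is $\{h\in M:L_\mc{D}(h)\leq2\eps\}$.
\end{proof}

\section{VC dimension}

\subsection{The cube}\label{sec:cube}

We show that $\List(\{\pm\}^d)\leq d$. By~\eqref{eq:easy} this also gives $\rho(\{\pm\}^d)\geq\frac1d$, and completes the proof of Theorem~\ref{thm:main}. Let $X=[d]$ and $0<\eps<1$.

\begin{tcolorbox}
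\begin{center}
A learner for the cube
\end{center}
\textbf{Input:} $n$ examples, among which the point $i$ has frequency $\hat p_i$.
\begin{enumerate}
\item Draw $\kappa$ uniformly from $(0,\frac\eps d)$.
\item Give each $i$ with $\hat p_i>\kappa$ its first observed label, and label all other points~$+$.
\end{enumerate}
\end{tcolorbox}

As in the random threshold arguments of~\cite{ILPS}, we compare two runs with the same $\kappa$. Here one of them knows the true distribution. Let $\mc{D}$ be realized by $c\in\{\pm\}^d$, and let $p_i$ be the mass of the point $i$. Let $h_\kappa$ equal $c$ on $I_\kappa=\{i:p_i>\kappa\}$ and $+$ elsewhere. Its loss is at most $d\kappa<\eps$. The sets $I_\kappa$ are nested, and they are nonempty because $\kappa<\frac1d$. So there are at most $d$ distinct predictors $h_\kappa$, and they form our list.

The learner outputs $h_\kappa$ unless $\kappa$ lies between $p_i$ and $\hat p_i$ for some $i$. This has probability at most
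\[
\frac d\eps\sum_{i=1}^d\E|\hat p_i-p_i|\leq\frac{d^2}{\eps\sqrt n},
\]
which is at most $\delta$ for $n\geq d^4/(\eps\delta)^2$.

\subsection{Weak learners}\label{sec:weak}

A weak learner may err on any given point, so the boundary condition of Lemma~\ref{lem:jac} has to be arranged by hand.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Suppose that $\rho>\frac1d$, and let $x_1,\dots,x_d$ be shattered. For $t\in\R^d\setminus\{0\}$, write $t^3=(t_1^3,\dots,t_d^3)$ and define the realizable distribution
\[
\mc{D}_t(x_j,b)=\phi(bt_j)/\|t^3\|_1 .
\]
Define patterns $v\in\{\pm\}^d$ and their probabilities $P_v(t)$ as before. A predictor with pattern $v$ has loss below $\frac12$ exactly when $\langle v,t^3\rangle>0$. Set $F(0)=0$ and
\[
F(t)=\sum_v\phi\big(9\|t\|_2^2-1\big)\,\phi\big(P_v(t)-\tfrac1d\big)\,\phi\big(\langle v,t^3\rangle\big)\,v .
\]
The first factor vanishes near the origin, so the coefficient of each $v$ is $C^2$ on all of~$\R^d$. These coefficients are nonnegative, and at most $d-1$ of them are positive at any point. The others have zero gradient there, so $\det DF=0$ everywhere. The term of the pattern of $h_{\mc{D}_t}$ shows that $\langle F(t),t^3\rangle>0$ when $\|t\|_2>\frac13$.

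Let $Q=[-1,1]^d$ and $B=(-\frac12,\frac12)^d$. With $K=1+\max_Q\|F\|_\infty$, put
\[
G_j(t)=F_j(t)+K\big(\phi(2t_j-1)-\phi(-2t_j-1)\big).
\]
Then $G=F$ on $B$, and $t_jG_j(t)\geq1$ whenever $t\in Q$ and $|t_j|=1$. On the compact set $Q\setminus B$ we have $\langle G(t),t^3\rangle\geq\langle F(t),t^3\rangle>0$. Hence $\|G\|_\infty>\gamma$ there, for some $\gamma\in(0,1)$.

Choose a smooth $\sigma:\R\to\R$ with $\sigma(s)=\sign(s)$ for $|s|\geq\gamma$. The map with coordinates $f_j=\sigma\circ G_j$ satisfies the hypothesis of Lemma~\ref{lem:jac}, and
\[
\det Df=\det DG\cdot\prod_{j=1}^d\sigma'(G_j).
\]
The first factor vanishes on $B$, and the second on $Q\setminus B$. This contradicts the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHHLTdim}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Simplicial covering dimension of extremal concept classes.
arXiv:2511.11819, 2025.

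\bibitem{BHHLTsphere}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Tight list replicability bounds via a novel sphere covering theorem.
arXiv:2606.06148, 2026.

\bibitem{BLM}
M.~Bun, R.~Livni, and S.~Moran.
An equivalence between private classification and online prediction.
In \emph{FOCS}, 2020.

\bibitem{CCMY}
Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff.
Local Borsuk--Ulam, stability, and replicability.
In \emph{STOC}, 2024. arXiv:2311.01599.

\bibitem{CMY}
Z.~Chase, S.~Moran, and A.~Yehudayoff.
Replicability and stability in learning.
arXiv preprint, April 2023. Conference version in \emph{FOCS}, 2023.

\bibitem{DPVV}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran.
List and certificate complexities in replicable learning.
arXiv:2304.02240, 2023.

\bibitem{DS}
N.~Dunford and J.~T. Schwartz.
\emph{Linear Operators, Part I}.
Interscience, 1958.

\bibitem{ILPS}
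R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell.
Reproducibility in learning.
In \emph{STOC}, 2022.

\bibitem{Kannai}
Y.~Kannai.
An elementary proof of the no-retraction theorem.
\emph{Amer. Math. Monthly}, 88:264--268, 1981.

\bibitem{Kulpa}
W.~Kulpa.
An integral theorem and its applications to coincidence theorems.
\emph{Acta Univ. Carolin. Math. Phys.}, 30(2):83--90, 1989.

\bibitem{Zhang}
G.~Zhang.
Sharp logarithmic-product bounds for list replicability of sign matrices.
arXiv:2611.10408, 2026.

\end{thebibliography}

\end{document}
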